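# An Accuracy-Independent Monte Carlo Index for Commute Times, Return Counts and Poisson's Equation on Large Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kemeny's constant, commute times and effective resistances are usually estimated by simulating random walks or by calling a Laplacian solver. A walk is cheap only if the chain mixes quickly, while every solver call processes the whole graph. We show that both costs can be confined to a preprocessing step that does not depend on the accuracy.

Consider a Markov chain, not necessarily reversible, with $n$ states and $m$ transitions. Assume that its mean absorption or hitting times are at most a known $T$ with $\log T=n^{o(1)}$. In $m^{1+o(1)}$ arithmetic operations we build an index for Poisson's equation $(I-P)\varphi=b$. An entry of $b$ can then be changed in time $n^{o(1)}$. Any entry of $\varphi$ can be estimated within $\epsilon\|\varphi\|_\infty$ in time $n^{o(1)}/\epsilon^2$, with $\epsilon$ chosen at query time. For irreducible chains, the same query time gives relative error $\epsilon$ for every commute time and for every node's contribution to Kemeny's constant. In particular, every connected, polynomially weighted undirected graph has an effective-resistance oracle with these bounds.

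**KEYWORDS:** Kemeny's constant; effective resistance; Poisson's equation; Monte Carlo algorithm

## 1 INTRODUCTION

Kemeny's constant $\mathcal K$ is a sum over the nodes of a graph, in which each node contributes the excess number of visits that a walk pays to its own starting point. Li, Huang and Lee [1] turn this into an algorithm that starts walks at every node and counts their returns. They compare it with ApproxKemeny [2], which averages the results of Laplacian solves.

The comparison exposes a tradeoff. Higher accuracy costs their algorithm only more walks, and a walk need not examine the whole graph. However, the required walk length grows with the inverse spectral gap. ApproxKemeny is insensitive to the gap, but each additional sample costs $\Omega(m)$. The same tradeoff governs the estimation of effective resistances and of single entries of Laplacian solutions (Section 3).

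In this paper we remove the tradeoff. We call a solver only during preprocessing, after which each Monte Carlo sample has subpolynomial cost and subpolynomial relative range. We assume a known bound $T$ on the mean absorption or hitting times, with $\log T=n^{o(1)}$. Every connected undirected graph with polynomially bounded weight ratio qualifies. With $m^{1+o(1)}$ preprocessing, independent of $\epsilon$, we obtain the following.

- First, we estimate any entry of $\varphi=(I-P)^{-1}b$ within $\epsilon\|\varphi\|_\infty$ in time $n^{o(1)}/\epsilon^2$. The signed vector $b$ may change adaptively, at cost $n^{o(1)}$ per entry (Theorem 5).
- Second, for irreducible chains we estimate any commute time, any node's contribution to $\mathcal K$, and $\mathcal K$ itself to relative error $\epsilon$ in time $n^{o(1)}/\epsilon^2$. On undirected graphs this includes effective resistances (Theorem 6).
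- Third, for a set $S$ named at query time, we estimate the law of the first node hit in $S$, within total variation $\epsilon$, in time $|S|^{O(1)}n^{o(1)}/\epsilon^2$ (Theorem 6).
- Finally, for reversible chains and any polynomial length $l$, we estimate the expected number of visits of an $l$-step walk to its start, to relative error $\epsilon$, in time $n^{o(1)}/\epsilon^2$ (Theorem 7).

## 2 PRELIMINARIES

**Conventions.** The matrix $P$ is indexed by a set $V$ of $n\ge2$ nodes and has at most $m$ nonzero entries, where $m\ge n$. We write $\|\cdot\|$ for the maximum norm of a vector and the maximum absolute row sum of a matrix. The diagonal matrix of a vector $\mu$ is $[\mu]$. Time is counted in operations on real numbers, including drawing a uniform random number. For a given $T\ge2$, put
$$\Lambda=\lceil\log_2(2nT)\rceil,\qquad \Gamma=\Lambda^{O(1)}\exp\big(O(\sqrt{\log n\,\log\Lambda})\big).$$
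The constants in $\Gamma$ may vary between occurrences. If $\log T=n^{o(1)}$, then $\Gamma=n^{o(1)}$.

**Absorbing chains.** In Section 4, $P\ge0$ has row sums at most one, and $\|\sum_{t\ge0}P^t\|\le T$. Thus the mean lifetime is at most $T$ from every start. For a reward vector $b$, the expected total reward is $\varphi=(I-P)^{-1}b$.

A *network* is a triple $N=(U,A,d)$ with $U\subseteq V$, $A=P[U,U]$ and a vector $d\ge\mathbf 1$ on $U$. Its size is $m_N=|U|+\mathrm{nnz}(A)$. Define
$$M=[d]-A,\qquad \kappa=M\mathbf 1\ge0,\qquad G=M^{-1}.$$
The walk of $N$ moves from $v$ to $w$ with probability $A_{vw}/d_v$ and *dies at* $v$ with probability $\kappa_v/d_v$. Started at $x$, it visits $v$ an expected $G_{xv}d_v$ times and dies there with probability $G_{xv}\kappa_v$. The Neumann series gives $G\ge0$ and $\|G\|\le T$. We write $Gb$ for $G(b|_U)$.

**Irreducible chains.** In Section 5, $P$ is stochastic and irreducible, with stationary law $\pi$. Let $\tau_v$ be the hitting time of $v$, and set
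$$H(u,v)=\mathbb E_u\tau_v\le T,\qquad C(u,v)=H(u,v)+H(v,u).$$
Let $Z=(I-P+\mathbf 1\pi^\top)^{-1}-\mathbf 1\pi^\top$ and $\Phi_{uv}=Z_{uv}/\pi_v$. For an aperiodic chain, $Z_{vv}=\sum_{t\ge0}(P^t_{vv}-\pi_v)$. We use the standard identities [3, Ch. 2]
$$\mathcal K=\sum_vZ_{vv},\qquad H(u,v)=\Phi_{vv}-\Phi_{uv},\qquad \pi_u\mathbb P_u\{\tau_v<\tau_u^+\}=\frac1{C(u,v)},\tag{1}$$
where $\tau_u^+$ is the first return time and $u\ne v$ in the last identity. Since $1/\pi_v$ is a mean return time, $\pi_v\ge1/(T+1)$.

On an undirected graph, $C(u,v)$ is the effective resistance times the sum of the weighted degrees. If the weights lie in $[1,W]$, we may take $T=n^3W$.

## 3 THE STATE-OF-THE-ART ALGORITHMS

**Global methods.** ApproxKemeny takes time $\tilde O(m/\epsilon^2)$, and substituting Hutch++ [4] gives $\tilde O(m/\epsilon)$. Spielman and Srivastava [5] answer resistance queries in time $\tilde O(1/\epsilon^2)$ after $\tilde O(m/\epsilon^2)$ preprocessing. Cohen et al. [6] extend their sketch to commute times in directed graphs. Other resistance bounds are $\tilde O(m+(n+q)/\epsilon^2)$ for $q$ pairs known in advance [7], $m^{1+o(1)}/\epsilon^{1.5}$ for all edges [8], and $\tilde O(n^2/\epsilon)$ for all pairs [9].

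In each of these bounds, a power of $1/\epsilon$ multiplies the size of the graph. The same holds for the expander sketches [10, 11] and the recent incremental structure [12]. Our bound for $q$ online queries is $(m+q/\epsilon^2)n^{o(1)}$. For example, $\sqrt n$ resistances at accuracy $n^{-1/4}$ take almost-linear time.

**Local methods.** Andoni, Krauthgamer and Pogrow [13] estimate an entry of the solution of a symmetric diagonally dominant system within $\epsilon\|\varphi\|_\infty$. They need no preprocessing, but their time is polynomial in the condition number. Recent local resistance algorithms [14] also depend polynomially on the inverse spectral gap. We obtain the error guarantee of [13] without symmetry or a spectral gap.

**Changing right-hand sides.** Durfee et al. [15] maintain Laplacian solutions on unweighted graphs of bounded degree in amortized time $\tilde O(n^{11/12}\epsilon^{-5})$. Their error is in the energy norm, and they also allow edge updates, which we do not.

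**Tools.** Our estimator crosses one region at a time and adds the reward expected there, as in walk on spheres [16]. Precomputed shortcuts for walks are used in spanning tree sampling [17, 18]. Splitting an inverse into local and low-rank parts is familiar from hierarchical matrices [19], where it relies on geometry. We also use shifted grids [20] and subsampling at geometric rates [21].

We need the following case of the M-matrix solver of [22], which builds on [6, 23].

**Theorem 1 (nearly linear-time solver [22]).** *Let $N$ be a network with $\|d\|\le7n$, let $y$ be a vector, and let $0<\xi<1/2$. In time $m_N\log^{O(1)}(nT/\xi)$, with probability at least $1-\xi$, one can compute $M^{-1}y$ and $M^{-\top}y$ within $\xi\|y\|$.*

The stated success probability is obtained by checking residuals and repeating.

## 4 MONTE CARLO ALGORITHM

### 4.1 Mathematical Framework

We interrupt the walk at random moments called *marks*. Given $\mu\ge0$, a walker at $v$ receives a mark and stays in place with probability $\mu_v/(d_v+\mu_v)$. Otherwise it behaves as in $N$. Put
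$$\bar G=(M+[\mu])^{-1},\qquad Q=\bar G[\mu].$$
The substochastic matrix $Q$ gives the location of the next mark. Since $G=\bar G+QG$,
$$G=\sum_{i=0}^{p-1}Q^i\bar G+Q^pG.\tag{2}$$

We want marks to be frequent enough that the walk crosses only a few small sets between them. They must also be rare enough that $Q^p$ has nearly low rank. Both can be arranged in every network.

Fix $k=\max\{7,\lceil\exp\sqrt{\ln n\ln\Lambda}\,\rceil\}$ and $\xi=\exp(-c\Lambda^2)$, where $c$ is a large constant.

**Theorem 2 (decomposition).** *There are integers $R,c_0,p=\Lambda^{O(1)}$ with the following property. Let $N$ be a network with $|U|\ge2$ and $\|d\|\le n$. In time $m_Nk^2\Lambda^{O(1)}$, with probability at least $1-\xi$, we can compute a vector $0<\mu\le6\|d\|$, subsets of $U$ called cells, a home cell containing each node, and matrices $X,W$ with $k\Lambda^{O(1)}$ columns, such that:*

1. *Each cell has at most $\max\{1,|U|/k\}$ nodes, and each node lies in at most $R+1$ cells.*
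2. *Cut the walk of $(U,A,d+\mu)$ into sojourns, where a sojourn beginning at $y$ ends when the walk dies or leaves the home cell of $y$. From every start, the expected number of sojourns is at most $c_0$.*
3. $\|Q^pG-XW^\top\|\le\xi$.

**Proof.** Let $J=O(\Lambda)$ be the least positive integer with $2^J\ge96JnT$. Put
$$\eta=\frac1{32J},\qquad \mu_*=\frac\eta T,\qquad \omega=\frac\eta{4\Lambda}.$$

*Step 1: a test for different rows.* Let $Q'$ be substochastic, and suppose its rows $u,v$ are at $\ell_1$ distance more than $\eta$. For $1\le i\le\Lambda$, let $g$ have independent entries equal to $2^i$ with probability $2^{-i}$ and to zero otherwise. Let $z=\min\{Q'g,16\}$. We claim that, for some $i$,
$$\mathbb P\{|z(u)-z(v)|\ge2\omega\}\ge1/8.\tag{3}$$

Let $a$ be the difference of the two rows. Since $\sum_{t\le n}1/t\le\Lambda$, there is a $t$ for which the $t$-th largest entry of $|a|$ is at least $\eta/(t\Lambda)$. Choose $i$ with $2^{i-1}\le t<2^i$.

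Among the $2^{i-1}$ largest entries, $g$ selects none with probability at least $1/2$ and exactly one with probability at least $1/4$. Such a selected entry contributes at least $4\omega$ to $a^\top g$ in absolute value. Condition on all other entries of $g$. If their total contribution has absolute value at least $2\omega$, the first event gives $|a^\top g|\ge2\omega$. Otherwise the second event does.

By Markov's inequality, the truncation at 16 affects $u$ or $v$ with probability at most $1/8$. This proves (3).

*Step 2: the construction.* Start with the active set $U_0=U$ and $\mu_0=\mu_*\mathbf 1$. At stage $j\le J$, let
$$Q_j=(M+[\mu_j])^{-1}[\mu_j].$$
For each $i\le\Lambda$, draw $O(\log(nJ/\xi))$ fresh functions $z$ as in Step 1, with $Q'=Q_j$. We call them *coordinates*. Let $R$ be the number of coordinates that $J+1$ stages produce. By Theorem 1, we compute each coordinate as $\tilde z$, with error at most $\omega/(8(R+1))$.

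For each shift $s\in\{0,\dots,R\}$, group the nodes of $U_j$ according to the list of integers
$$\Big\lfloor \frac{\tilde z(v)}\omega+\frac s{R+1}\Big\rfloor,\tag{4}$$
where $z$ ranges over the coordinates of stage $j$. Within a group, each true coordinate of that stage varies by less than $2\omega$. By (3) and a union bound, except with probability $\xi/2$, the following holds at every stage:

$(*)$ Two nodes in the same group have rows of $Q_j$ within $\ell_1$ distance $\eta$.

We assume $(*)$ from now on. Call a group *heavy* if it has more than $\max\{1,|U|/k\}$ nodes. Let $U_{j+1}$ be the union of the heavy groups over all shifts. Obtain $\mu_{j+1}$ by doubling $\mu_j$ on $U_{j+1}$. Stop when $U_{j+1}$ is empty, and let $\mu$ be the final vector.

If $2^j\mu_*\ge3\|d\|$, then $(Q_j)_{vv}\ge3/4$ for every $v\in U_j$. Distinct active nodes then have rows at distance at least one, so $(*)$ leaves no heavy group. Hence the construction stops by stage $J$, and $\mu\le6\|d\|$.

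The *layer* $\ell(v)$ is the last $j$ with $v\in U_j$. Thus $\mu_j(v)=2^{\min\{j,\ell(v)\}}\mu_*$.

*Step 3: the cells.* For each shift, partition $U$ by (4), now using the coordinates of all stages. The parts are the cells.

In a given cell, take a node $v$ of smallest layer $j$. The whole cell lies in $U_j$, and in the stage-$j$ group of $v$ for that shift. This group is not heavy, since $v\notin U_{j+1}$. This proves property 1.

Fix a node $y$. For each coordinate, at most one shift puts the argument of (4) at distance less than $1/(2(R+1))$ from an integer. Some shift therefore avoids this for every coordinate. The home cell of $y$ is its cell under that shift. Every node $w$ outside the home cell satisfies
$$|z(w)-z(y)|\ge\frac{\omega}{4(R+1)}\quad\text{for some coordinate }z.\tag{5}$$

*Step 4: few sojourns.* The function $f=Q_jg$ is nonnegative and satisfies $(M+[\mu_j])f\ge0$. Since $\mu\ge\mu_j$, we have $Af\le[d+\mu]f$. Thus $z=\min\{f,16\}$, taken to be zero after death, is a supermartingale along the walk of $(U,A,d+\mu)$.

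Let $\zeta_t$ be the value of $16-z$ at the start of the $t$-th sojourn, or 16 if the walk has died. This is a submartingale with values in $[0,16]$, so
$$\sum_t\mathbb E(\zeta_{t+1}-\zeta_t)^2\le\sum_t(\mathbb E\zeta_{t+1}^2-\mathbb E\zeta_t^2)\le256.$$
Sum over the coordinates and apply (5). The expected number of exits is at most $4096R(R+1)^2/\omega^2$, which proves property 2.

*Step 5: low rank.* Stage $j$ has at most $(R+1)k$ heavy groups. Choose a representative in each. Assign every $v\in U_{j+1}$ the representative $\rho(v)$ of a heavy group containing it. Let $\Pi_j$ have row $e_{\rho(v)}^\top$ for $v\in U_{j+1}$ and zero rows elsewhere. By $(*)$, the rows of $Q_j-\Pi_jQ_j$ indexed by $U_{j+1}$ have $\ell_1$ norm at most $\eta$.

Let $I_{j+1}$ be the diagonal indicator of layer $j+1$. The resolvent identity gives
$$I_{j+1}\bar G[\mu_j]=B_jQ_j,\qquad B_j:=I_{j+1}\big(I-\bar G[\mu-\mu_j]\big).$$
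We have $\|B_j\|\le2$. The columns of $B_j$ outside $U_{j+1}$ vanish, because $\mu-\mu_j$ is supported on $U_{j+1}$. Hence $\|B_jQ_j-B_j\Pi_jQ_j\|\le2\eta$.

Let $\Theta_j$ be diagonal, with entry $\mu(v)/\mu_j(v)\le2$ if $\ell(v)\le j+1$ and zero otherwise. The block of $Q$ with rows in layer $j+1$ and columns in layers at most $j+1$ is $B_jQ_j\Theta_j$. The block with both rows and columns in layer 0 has norm at most $T\mu_*=\eta$. These blocks have disjoint rows. Therefore
$$Q=L+E+Q^\uparrow,\qquad L:=\sum_jB_j\Pi_jQ_j\Theta_j,\qquad\|E\|\le4\eta,$$
where $Q^\uparrow$ keeps the entries $Q_{uv}$ with $\ell(v)>\ell(u)$. The rank of $L$ is at most $J(R+1)k$.

Put $\theta=1-1/(2J)$ and $\|f\|_*=\max_v|f(v)|\theta^{-\ell(v)}$. Then $\|f\|\le\|f\|_*\le2\|f\|$. In the induced norm, $\|Q^\uparrow\|_*\le\theta$ and $\|E\|_*\le8\eta=1/(4J)$. It follows that
$$\|(Q-L)^p\|\le2e^{-p/(4J)}.$$
Take $p=\lceil4J\ln(4T/\xi)\rceil$. By telescoping, $Q^pG$ is within $\xi/2$ of
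$$\sum_{i=0}^{p-1}Q^iL(Q-L)^{p-1-i}G.\tag{6}$$

*Step 6: computing the factors.* Write $L=X_0W_0^\top$, with one column for each representative $\rho$ of each stage $j$. The column of $X_0$ is $B_j$ applied to the indicator of the nodes assigned to $\rho$. The corresponding row of $W_0^\top$ is $e_\rho^\top Q_j\Theta_j$. Each takes one solve.

The matrices $Q^iX_0$ and $W_0^\top(Q-L)^{p-1-i}G$ then factor (6) as $XW^\top$. Computing them takes $k\Lambda^{O(1)}$ solves and $|U|k^2\Lambda^{O(1)}$ other operations.

Each column results from $O(p)$ linear maps of norm $e^{O(\Lambda)}$, so solver errors grow by a factor of at most $\exp(\Lambda^{O(1)})$. Running Theorem 1 with a sufficiently small parameter $\exp(-\Lambda^{O(1)})$ keeps both the additional error and the total solver failure probability below $\xi/2$. This proves property 3 and the time bound. □

The rewards collected along a walk can be much larger than $\|\varphi\|$ and cancel only on average. The next lemma shows that, in expectation, this cancellation already occurs inside every network.

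**Lemma 3.** *If $(I-P)\varphi=b$, then every network satisfies $\|Gb\|\le2\|\varphi\|$.*

**Proof.** We have $b|_U=M\varphi|_U-g$, where
$$g=[d-\mathbf 1]\,\varphi|_U+P[U,V\setminus U]\,\varphi|_{V\setminus U}.$$
The row sums of $P$ are at most one, so $|g|\le\|\varphi\|\kappa$ entrywise. The claim follows from $G\ge0$ and $G\kappa=\mathbf 1$. □

### 4.2 Algorithm and Complexity

The index is a tree of networks with root $(V,P,\mathbf 1)$. A network with one node is a leaf. To every other network we apply Theorem 2. Its children are the restrictions of $(U,A,d+\mu)$ to the cells.

The depth is at most $h=\lceil\log_kn\rceil$. At depth $i$ we have $\|d\|\le7^i$. Since $7^{h-1}\le n$, Theorem 2 applies to every internal network.

Each internal network stores the vector $s_N=W^\top b|_U$, initially zero. To change an entry of $b$, we update $s_N$ in every network containing that node.

**Algorithm 1: Walk$(N,x)$**

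1. If $U=\{x\}$, return $(x,\ b(x)/M_{xx})$.
2. Set $Y\leftarrow(Xs_N)(x)$, $y\leftarrow x$ and $i\leftarrow0$.
3. While $i<p$, let $N'$ be the child on the home cell $U'$ of $y$. Set $(v,Y')\leftarrow\mathrm{Walk}(N',y)$ and $Y\leftarrow Y+Y'$. Then choose one action with probability proportional to its weight:
   - weight $\kappa_v$: return $(v,Y)$;
   - weight $\mu_v$: set $y\leftarrow v$ and $i\leftarrow i+1$;
   - weight $A_{vw}$, for each $w\in U\setminus U'$: set $y\leftarrow w$.
4. Draw $v$ according to the weights $(XW^\top)_{xv}\kappa_v$, and return $(v,Y)$.

Line 3 uses a stored table for each cell and each of its nodes. For line 4, we store the prefix sums of the rows of $[\kappa]W$. Any prefix sum of the weights is then one inner product. We multiply the total weight by a uniform number in $[0,1]$ and locate the result by binary search. This is well defined even if some weights are slightly negative.

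A *stretch* consists of the iterations of line 3 with one value of $i$. The operation $\mathrm{Sample}(x)$ calls Walk at the root and outputs $Y$. If any stretch of any call would exceed $2c_0p$ iterations, Sample stops and outputs zero.

**Theorem 4.** *The index is built in time $m\Gamma$ and succeeds with probability at least $1-(nT)^{-10}$. Changing an entry of $b$ and calling Sample each take worst-case time $\Gamma$. If the construction succeeds, then for all $b$ and $x$,*
$$|\mathrm{Sample}(x)|\le\Gamma\|\varphi\|,\qquad|\mathbb E\,\mathrm{Sample}(x)-\varphi(x)|\le(nT)^{-10}\|\varphi\|.$$

**Proof.** *Costs.* A node or transition lies in at most $(R+1)^i$ networks at depth $i$. This gives construction time $m(R+2)^hk^2\Lambda^{O(1)}$ and update time $(R+2)^hk\Lambda^{O(1)}$. The failure probability is at most $n(R+2)^h\xi$.

A sample makes at most $N_0=(2c_0p^2+1)^h$ calls, each costing $k\Lambda^{O(1)}$. The time bounds follow from $k^2\Lambda^{O(h)}\le\Gamma$.

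*The ideal run.* Replace $XW^\top$ by $Q^pG$ in lines 2 and 4, and remove the cutoff. We prove three statements by induction on the height $j$ of $N$:

- the returned node has law $(G[\kappa])_{x,\cdot}$;
- the total number $\nu$ of calls satisfies $(\mathbb E\nu^2)^{1/2}\le(7c_0p+1)^j$;
- $\mathbb EY=(Gb)(x)$.

They hold at a leaf. Consider an internal network. In the child on $U'$, the death weight at $v$ is $\kappa_v+\mu_v+\sum_{w\in U\setminus U'}A_{vw}$. Line 3 therefore identifies the cause of that death with the correct conditional probabilities. By induction, each iteration reproduces the outcome of one sojourn.

Consequently, stretch $i$ begins at $y$ with probability $(Q^i)_{xy}$. Line 3 returns $v$ with probability $\sum_{i<p}(Q^i\bar G)_{xv}\kappa_v$. Line 4 is reached with probability
$$\sigma=(Q^p\mathbf 1)(x)=(Q^pG\kappa)(x),$$
which is exactly the sum of its weights. Equation (2) now gives the first statement.

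By Theorem 2, Markov's inequality and the Markov property, a stretch has a $t$-th iteration with probability at most $2^{-\lfloor(t-1)/(2c_0)\rfloor}$. The square roots of these bounds sum to less than $7c_0$. Whether an iteration occurs is decided before its recursive call. Minkowski's inequality therefore gives the second statement.

For the third, the conditional mean of each $Y'$ is, by induction, the expected sum of $b(v)/d'_v$ over the visits of one sojourn, where $d'=d+\mu$. A stretch starting at $y$ thus contributes $(\bar Gb)(y)$ in expectation. This uses only linearity and the second statement, so $Y'$ may be correlated with the returned node. Adding the term from line 2 and using (2) gives $\mathbb EY=(Gb)(x)$.

Each call adds one term of its own, in line 1 or line 2. By Lemma 3 and $\|Q\|\le1$, this term has absolute value at most $2\|\varphi\|$. At the root, therefore,
$$(\mathbb EY^2)^{1/2}\le2N_0\|\varphi\|.$$

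*The actual run.* Each term differs from its ideal value by at most $\xi\|b\|\le2\xi\|\varphi\|$. Hence $|\mathrm{Sample}(x)|\le3N_0\|\varphi\|$.

Run both procedures with the same random numbers. Since $\|\kappa\|\le n$, each prefix sum in line 4 has error at most $n\xi$. The two binary searches agree unless the ideal search value lies within $2n\xi$ of an ideal prefix sum. Given that line 4 is reached, this has probability at most $4n^2\xi/\sigma$. Its probability per call is thus at most $4n^2\xi$.

A call has an overlong stretch with probability at most $p2^{-p}$. The probability that the two runs diverge is therefore at most
$$\beta=N_0(4n^2\xi+p2^{-p}).$$
By Cauchy–Schwarz, the bias is at most $(2\xi+5\sqrt\beta)N_0\|\varphi\|$. Both $N_0$ and $(R+2)^h$ are $\exp(O(\Lambda\log(c\Lambda)))$, whereas $p2^{-p}\le\xi=\exp(-c\Lambda^2)$. A large constant $c$ gives the stated bias and failure probability. □

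**Theorem 5 (main result).** *Let $P$ be substochastic, with mean lifetime at most $T$ from every start. After preprocessing in time $m\Gamma$, which succeeds with probability at least $1-(nT)^{-10}$, the following operations are supported on a vector $b$ that is initially zero:*

- *Change one entry of $b$, in time $\Gamma$.*
- *Given $x$ and $\epsilon,\delta\in(0,1/2)$, estimate $\varphi(x)=((I-P)^{-1}b)(x)$ within $\epsilon\|\varphi\|_\infty$, with probability at least $1-\delta$, in time $\Gamma\epsilon^{-2}\log(1/\delta)$.*

*Operations may depend on earlier answers.*

**Proof.** If $\epsilon\ge n^{-2}$, the bias in Theorem 4 is at most $\epsilon\|\varphi\|/2$. Average independent samples and apply Hoeffding's inequality. If $\epsilon<n^{-2}$, Gaussian elimination takes time $O(n^3)=O(\epsilon^{-2})$. Adaptivity is allowed because Theorem 4 holds for all $b$ simultaneously, and each sample uses fresh randomness. □

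## 5 FIRST-PASSAGE QUERIES

**Theorem 6.** *Let $P$ be irreducible and stochastic, with all mean hitting times at most $T$. After preprocessing in time $m\Gamma$, which succeeds with probability $1-O(n^{-10})$, each query below is answered with probability at least $1-\delta$. The parameters $\epsilon,\delta\in(0,1/2)$ are part of the query.*

*(a) The commute time $C(u,v)$, to relative error $\epsilon$.*

*(b) The entry $Z_{vv}$, or Kemeny's constant $\mathcal K$, to relative error $\epsilon$.*

*(c) The mean hitting time $H(u,v)$, to additive error $\epsilon C(u,v)$.*

*(d) For a start $x$ and a nonempty set $S$, the law of the first node hit in $S$, within total variation $\epsilon$.*

*Queries (a)–(c) take time $\Gamma\epsilon^{-2}\log(1/\delta)$. Query (d) takes an additional factor $|S|^{O(1)}$.*

**Proof.** We may assume that $n$ exceeds a constant and that $\epsilon\ge n^{-2}$, since otherwise Gaussian elimination suffices.

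Fix a node $o$ and build the index for $P$ restricted to $V\setminus\{o\}$. The mean lifetime of this restriction is at most $T$. Let $G_o$ be the corresponding matrix $G$, extended by zeros at $o$, and set $\mathrm{Sample}(o)=0$. If $\pi^\top b=0$, then $G_ob$ solves $(I-P)\varphi=b$ on all of $V$. Also,
$$\pi_v/\pi_o=(PG_o)_{ov}\quad(v\ne o),\qquad Z=(I-\mathbf 1\pi^\top)G_o(I-\mathbf 1\pi^\top).$$

Thus $O(1)$ solves give $\pi$, or any one row and column of $\Phi$, to precision $(nT)^{-30}$. We have $\|G_o\|\le T$, and every nonzero quantity estimated to relative error below is at least $(T+1)^{-2}$. These errors and the bias in Theorem 4 are therefore negligible compared with all tolerances below, and we suppress them.

*(a)* For $u\ne v$, put $h_{uv}(x)=\mathbb P_x\{\tau_u<\tau_v\}$. The function $H(\cdot,v)-H(\cdot,u)$ solves Poisson's equation with
$$b=e_u/\pi_u-e_v/\pi_v.$$
It is harmonic outside $\{u,v\}$, and its values at $u$ and $v$ differ by $C(u,v)$. It thus equals $C(u,v)h_{uv}$ up to a constant. By (1),
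$$C(u,v)h_{uv}(x)=\Phi_{xu}-\Phi_{xv}-\Phi_{vu}+\Phi_{vv}.\tag{7}$$

In particular, $\|G_ob\|\le C(u,v)$. Load $b$ with at most two updates, to be undone after the query. Then $\mathrm{Sample}(x)-\mathrm{Sample}(v)$ has mean (7) and absolute value at most $2\Gamma C(u,v)$. Taking $x=u$ and applying Hoeffding's inequality proves (a). A ratio of two such estimates gives any $h_{uv}(x)$ to additive error $\epsilon$ in the same time.

*(b)* Put $a_v=\Phi_{vv}=\sum_x\pi_xH(x,v)$, so that $1/(T+1)\le a_v\le T$. For $y=[\pi]f$ and $g=Zf$, we have
$$y^\top\Phi y=\langle(I-P)g,g\rangle_\pi\ge0.$$
Taking $y=e_v+e_r$ and using (1), we get
$$C(v,r)\le2(a_v+a_r),\qquad a_v=C(v,r)+\Phi_{vr}+\Phi_{rv}-a_r.\tag{8}$$

For a fixed anchor $r$, compute row and column $r$ of $\Phi$. By (a) and (8), we can estimate every $a_v$ within $(a_v+a_r)/100$ in total time $n\Gamma$. If some estimate is below $a_r/2$, move the anchor to that node and repeat.

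Each move multiplies $a_r$ by at most $0.52$, so there are $O(\Lambda)$ moves. At the end, $a_r\le4\min_va_v$, and hence $C(v,r)\le10a_v$ for all $v$. We find this anchor during preprocessing. Part (a) and (8) then give $Z_{vv}=\pi_va_v$ to relative error $\epsilon$.

For $\mathcal K$, also precompute estimates $\hat a_v$ within a factor two of $a_v$, and let $\hat{\mathcal K}=\sum_v\pi_v\hat a_v$. By (8), only $\sum_v\pi_vC(v,r)$ remains unknown. Draw $v$ with probability $\pi_v\hat a_v/\hat{\mathcal K}$. Take one sample of $C(v,r)$ as in (a), using zero if $v=r$, and multiply it by $\hat{\mathcal K}/\hat a_v$. The result has the required mean and absolute value $O(\Gamma\mathcal K)$. Hoeffding's inequality completes (b).

*(c)* The time-reversed chain has matrix $\Phi^\top$ in place of $\Phi$. It has the same commute times, so its mean hitting times are at most $2T$. Build a second index for it, rounding its transition probabilities downward with negligible error.

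Since $\Phi\pi=0$, the average of (7) for the reversed chain over $x\sim\pi$ is $\Phi_{vv}-\Phi_{uv}=H(u,v)$. Draw a fresh $x\sim\pi$ for each sample and average.

*(d)* For $u,v\in S$, let $F_{uv}$ be $\pi_u$ times the probability that the walk from $u$ first returns to $S$ at $v$. Each row sum of $F$ equals the corresponding column sum. By (1), $F_{uv}C(u,v)\le1$ for $u\ne v$.

Let $f:S\to[0,1]$, and let $\bar f(y)$ be the expected value of $f$ at the first node hit in $S$ from $y$. Comparing coordinates gives
$$(I-P)\bar f=\sum_{u\ne v}F_{uv}f(v)\,(e_v/\pi_v-e_u/\pi_u).$$
Consequently,
$$\bar f=\text{constant}+\sum_{u\ne v}F_{uv}f(v)C(u,v)\,h_{vu},\tag{9}$$
and every coefficient in the sum lies in $[0,1]$.

The desired law $\lambda$ satisfies
$$\sum_{s\in S}\lambda_sh_{vu}(s)=h_{vu}(x)\quad\text{for all distinct }u,v\in S.$$
Estimate all the values of $h_{vu}$ in these equations within $\epsilon'=\epsilon/(4|S|^2)$, using $O(\log(1/\epsilon'))$ bits for each. By linear programming, find a probability vector $\hat\lambda$ that satisfies the estimated equations within $2\epsilon'$. One exists, because $\lambda$ qualifies.

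The vector $\hat\lambda$ satisfies the true equations within $4\epsilon'$. By (9), $|\hat\lambda^\top f-\lambda^\top f|\le\epsilon$ for every $f:S\to[0,1]$. □

## 6 RETURN COUNTS FOR A GIVEN WALK LENGTH

Let $c_l(v)=\sum_{t<l}P^t_{vv}$. The counter kept by an $l$-step walk in [1] has mean $c_{l+1}(v)-1$. We estimate $c_l(v)$ by applying Theorem 5 to a layered chain. That chain is not reversible, even though $P$ is.

**Theorem 7.** *Let $P$ be reversible, and fix a constant $c_1$. After preprocessing in time $m^{1+o(1)}$, which succeeds with probability $1-O(n^{-9})$, the following holds. Given $v$, $1\le l\le n^{c_1}$ and $\epsilon,\delta\in(0,1/2)$, we can estimate $c_l(v)$ to relative error $\epsilon$, with probability at least $1-\delta$, in time $n^{o(1)}\epsilon^{-2}\log(1/\delta)$.*

**Proof.** If $\epsilon<n^{-2}$, use dense repeated squaring. Otherwise, let $g=\lceil c_2\sqrt{\log n}\rceil$ for a large constant $c_2$, and let $D=8g2^g=n^{o(1)}$. If $l\le4D^2$, simulate walks directly, since the count lies in $[1,l]$.

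For larger $l$, choose a power of two $L_0$ with $L_0\le\lfloor l/2\rfloor<2L_0$. Put $\alpha=D^2/L_0\le1$.

*A scalar approximation.* Fix an integer $L\in[L_0,2L_0]$. For $\lambda\in[0,1]$, define
$$y=\frac\alpha{\alpha+1-\lambda},\qquad z=1-y^D,\qquad j_0=\lfloor\alpha L\rfloor,\qquad f(z)=\lambda^Ly^{-j_0}.$$
With $w=-\ln(1-z)/D$, we have $\lambda=1-\alpha(e^w-1)$. For complex $|z|\le1/2$, this gives $\ln f=O(|w|+D^2|w|^2)=O(1)$. The $j$-th Taylor coefficient of $f$ is therefore $O(2^j)$. For $\lambda\in[0,1]$ we also have $0\le f\le1$, since $\lambda\le y^\alpha$.

Let $f_g$ be the Taylor polynomial of degree $g$, and put $q(y)=y^{j_0}f_g(1-y^D)$. Treating $z\le1/4$ and $z>1/4$ separately, we obtain
$$|\lambda^L-q(y)|=O\big((1-z)^D(8z)^{g+1}\big)=O(z2^{-g^2}).$$
The polynomial $q$ has $q(1)=1$, degree at most $3D^2$, and absolute coefficient sum $O(4^g)$. Moreover,
$$z\le L(1-\lambda),\qquad\frac{1-y^j}{1-\lambda}=\frac{y+\dots+y^j}\alpha.$$
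Hence we can compute coefficients $a_i^{(L)}=O(4^g)$ such that
$$\sum_{t<L}\lambda^t=\frac1\alpha\sum_{i=1}^{3D^2}a_i^{(L)}y^i+O(L2^{-g^2}).\tag{10}$$

*The layered chain.* Its states are $(x,i,0)$ and $(x,i,1)$, for $x\in V$ and $1\le i\le3D^2$. From $(x,i,0)$ it takes a $P$-step to $(x',i,1)$ with probability $1/(1+\alpha)$. Otherwise it moves to $(x,i+1,0)$, or dies if $i$ is the last layer. From $(x,i,1)$ it takes a $P$-step to $(x',i,0)$.

This chain depends only on $L_0$, so we build $O(\log n)$ indexes. Each chain has size $m^{1+o(1)}$ and polynomial mean lifetime.

From $(v,1,0)$, the expected numbers of visits to $(v,i,0)$ and $(v,i,1)$ are the $(v,v)$ entries of
$$\frac{1+\alpha}\alpha\,y(P^2)^i\qquad\text{and}\qquad\frac1\alpha\,y(P^2)^iP.$$
Give these states the rewards $a_i^{(\lceil l/2\rceil)}/(1+\alpha)$ and $a_i^{(\lfloor l/2\rfloor)}$, respectively. This takes $6D^2$ updates.

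By reversibility, (10) applies to the spectrum of $P^2$ and bounds the error in diagonal entries. Thus $\varphi(v,1,0)=c_l(v)+O(l2^{-g^2})$. For large $c_2$, the error is at most $\epsilon c_l(v)/2$.

From any state, the number of remaining $P$-steps is independent of the positions and has mean $O(l)$. Any $l$ consecutive steps visit $v$ at most $c_l(v)$ times in expectation, by the strong Markov property. Hence $\|\varphi\|=O(4^gc_l(v))$. Apply Theorem 5 with accuracy a small constant times $\epsilon4^{-g}$. □

## 7 DISCUSSION

**Dependence on $\epsilon$.** Under the online matrix-vector conjecture [24], the dependence on $1/\epsilon$ in Theorem 5 must be polynomial. Given a Boolean $r\times r$ matrix $B$, let $P(x_i,y_j)=B_{ij}/r$, and let the walk die at every $y_j$. Loading a Boolean vector $b$ on the nodes $y_j$ gives $\varphi(x_i)=(Bb)_i/r$ and $\|\varphi\|\le1$.

Thus $r$ updates and $r$ queries with $\epsilon=1/(3r)$ recover $Bb$. For any constant $0<\gamma<1$, the conjecture therefore excludes polynomial preprocessing together with update time $n^{1-\gamma}$ and query time $n^{o(1)}\epsilon^{-1+\gamma}$. The gap between $\epsilon^{-1}$ and $\epsilon^{-2}$ remains open.

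**Limitations.** The matrix $P$ must be known and fixed. The error for a one-way hitting time is relative to the commute time, which can be much larger. We count real operations and do not analyze bit complexity. The factor $\Gamma$ is large, and we make no claim of a practical advantage over the GPU implementation of [1].

## 8 CONCLUSION

For Markov chains with $\log T=n^{o(1)}$, one almost-linear preprocessing step makes each later Monte Carlo sample cost $n^{o(1)}$, regardless of the spectral gap. The proof splits the chain recursively into small pieces and a low-rank remainder, and a maximum principle controls the contribution of every piece. As a result, commute times, effective resistances and entries of solutions to Poisson's equation can be refined on demand, at a cost of $n^{o(1)}/\epsilon^2$ per query.
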